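# Local Proxies and Polynomial-Time Learning of Mixtures of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of trees describes a population in which each latent class has its own dependence structure. The model has been fit heuristically since its introduction by Meilă and Jordan, and existing guarantees restrict both the graphs and the parameters. This paper shows that every mixture of a fixed number of trees can be learned in total variation distance in polynomial time. The trees may be unknown, different from one another and of unbounded degree. No separation, rank or positivity condition is needed. The result extends to components of any fixed treewidth and to alphabets of growing size. To prove it, we show that near every point of the sample space, fixing a constant number of coordinates either merges two components or exposes conditionally independent proxies for the latent class. The same argument shows that such mixtures are determined by their marginals of constant order.

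## 1 INTRODUCTION

### 1.1 Tree-Structured Models

A general distribution on $n$ discrete variables takes exponentially many samples to learn. Graphical models avoid this cost by limiting which variables interact. When the graph is unknown, however, finding it becomes a computational problem of its own.

**Trees.** The classical tractable case is a tree. Chow and Liu (1968) showed that the best tree is a maximum spanning tree for the pairwise mutual informations. Pairwise marginals are therefore enough to recover the whole distribution.

**Treewidth.** Graphs of bounded treewidth allow richer interactions while keeping inference efficient. Treewidth $0$ gives product distributions and treewidth $1$ gives forests. Polytrees of bounded in-degree are also included.

### 1.2 Mixtures of Trees

Data pooled from several populations is rarely described by one tree. Meilă and Jordan (2000) proposed giving each latent class its own tree, and fit the model by expectation maximization. To our knowledge, it has remained open whether this model can be learned in polynomial time without further assumptions, even for two trees on binary variables.

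There are three obstacles. The union of two trees can be an expander, so the mixture need not have a tractable graph. Vertices of high degree have neighborhoods that are too large to condition on. Finally, the components need not be identifiable even when they are far apart (Section 4).

**Formal Setting.** A distribution on $[q]^n$, with $q\ge2$, is *Markov* on a graph $G$ if $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ separates $A$ from $B$. We call it *thin* if it is Markov on some graph of treewidth at most $w$. The learner knows $k$ and $w$ and receives independent samples from

$$P=\sum_{j=1}^k \pi_jP_j,$$

where each $P_j$ is thin. The weights, the $k$ graphs and all conditional probabilities are unknown and arbitrary. The goal is to output a distribution close to $P$ in total variation.

### 1.3 Contributions

Our main result, Theorem 4, learns $P$ to accuracy $\varepsilon$ in time polynomial in $n$, $q$ and $1/\varepsilon$, for every fixed $k$ and $w$. The learner is improper: it returns an evaluator and a sampler for the distribution, and these need not describe a mixture of $k$ components. As a second result, Theorem 5 shows that $P$ is determined by marginals whose order is polynomial in $k$ and $w$.

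The algorithm has three steps:

1. Condition on a constant number of coordinates, so that the components either merge or admit independent proxies.
2. Use the proxies to extract the small marginals of each remaining component, and rebuild that component.
3. Combine the estimates from polynomially many overlapping conditioning events.

The main new ingredient is Proposition 6, which finds proxies in all $k$ graphs at once.

### 1.4 Related Works

**Single Components.** Finite-sample guarantees for the Chow–Liu algorithm are given by Bhattacharyya et al. (2021). Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) study bounded treewidth. Our Lemma 2 combines an entropy argument of Chechetka and Guestrin with the separator recursion of Robertson and Seymour (1995). Daskalakis and Pan (2017) showed that two distant tree models must differ on a small marginal, which is the tree case of Corollary 3.

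**Mixtures of Products.** For $w=0$ and a fixed alphabet, polynomial-time learning is due to Feldman et al. (2008). Chen and Moitra (2019) improved the exponent for binary variables and proved a statistical query lower bound of $n^{\Omega(\sqrt k)}$.

**Mixtures of Graphical Models.** The closest work is Anandkumar et al. (2012), which learns mixtures of trees with different unknown structures. It requires small separators in the union of the graphs, a variable isolated in that union, and rank conditions. Gordon et al. (2023) identify mixtures of Bayesian networks on a known common graph of bounded degree, and Mazaheri et al. (2023) study the recovery of a common graph. These works use their assumptions to recover parameters or structure. We drop the assumptions and recover the distribution.

**Techniques.** Conditionally independent observables are a standard route to identification (Allman et al., 2009). Gordon et al. (2021) and Mazaheri et al. (2024) combine such observables to synthesize variables with prescribed class-conditional means, and Equation (2) is a construction of this kind. Merging components along a sequence of accuracy scales is familiar from Moitra and Valiant (2010). Our use of duality with separators resembles the covering argument of Alon (2002). The last step adapts Scheffé tests (Devroye and Lugosi, 2001) to estimates that are valid on only part of the space.

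## 2 PRELIMINARIES

**Measures.** We write $\|\cdot\|$ for the $\ell_1$ norm, so total variation distance is half the norm of the difference. The marginal of $R$ on $U\subseteq[n]$ is $R_U$. The conditional law of $X_A$ given $X_B$ is $R_{A|B}$, taken to be uniform where the conditioning value has probability zero. The restriction of a measure $\mu$ to an event $E$, without normalization, is $\mu|_E$.

**Cylinders.** For $x\in[q]^n$ and $S\subseteq[n]$, the event $[x_S]=\{y:y_S=x_S\}$ is a *cylinder of order* $|S|$. There are at most $(2nq)^o$ cylinders of order at most $o$. We write $R^{x_S}$ for $R$ conditioned on $[x_S]$.

If $R$ is Markov on $G$, then so is $R^{x_S}$. Under $R^{x_S}$, the connected components of $G-S$ are mutually independent. To avoid confusion with mixture components, we call connected components *regions*.

**Pieces.** A *piece* is a nonnegative multiple of a thin distribution. The restriction of a piece to a cylinder is again a piece.

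**Parameters.** We may assume that $1/\varepsilon\ge2$ is an integer. Set

$$p=w+1,\qquad d=6p,\qquad t=2kd+1,\qquad s=(kd)^{11},$$

$$L=(2nq)^d,\qquad K=(2nq)^{ks}.$$

Our accuracy scales are

$$\tau_0=\frac{\varepsilon}{13K^2},\qquad \tau_r=\tau_{r-1}^{24k}\quad(1\le r\le k).\tag{1}$$

We will use the bounds $L\ge4^6$, $L\ge64q^d$ and $\tau_0\le1/(kL)$.

**Separators and Reconstruction.** We need two facts about a single component. Both are proved in Appendix C.

**Lemma 1.** *Let $G$ have treewidth at most $w$ and nonnegative vertex weights of total $\Lambda$, and let $\omega>0$. One can delete at most $2p\Lambda/\omega$ vertices so that every remaining region has weight at most $\omega$ and at most $2p$ neighbors. If $\omega\ge\Lambda/2$, deleting at most $p$ vertices suffices.*

**Lemma 2.** *There is a deterministic procedure* Rebuild *with the following properties. Its input is a number $\xi\ge0$ and a distribution $T_U$ on $[q]^U$ for every $|U|\le d$. In time polynomial in $L$ and the input length, it returns a distribution that can be evaluated and sampled in polynomial time. The output is within $L\xi^{1/4}$ in norm of every thin $R$ that satisfies $\|T_U-R_U\|\le\xi$ for all $|U|\le d$.*

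**Corollary 3.** *If $R,R'$ are thin and $\|R-R'\|\ge\rho$, then their probabilities differ by at least $\rho^4/L^5$ on some cylinder of order at most $d$.*

*Proof.* Let $\xi=\max_{|U|\le d}\|R_U-R'_U\|$ and apply Rebuild to the marginals of $R$. The output is close to both distributions, so $\rho\le2L\xi^{1/4}$. Some entry of some marginal therefore differs by at least $\rho^4/(16L^4q^d)\ge\rho^4/L^5$. ∎

## 3 LOCAL PROXIES

We now state our results formally.

**Theorem 4.** *There is an exponent $C=(w+1)^{12}(2k)^{O(k)}$ and an algorithm with the following guarantee. Given samples from any mixture $P$ of $k$ thin distributions on $[q]^n$, it runs in time $(nq/\varepsilon)^C\operatorname{polylog}(1/\delta)$. With probability at least $1-\delta$, it outputs a function $g\ge0$ with*

$$\|g-P\|\le\varepsilon.$$

*In particular, $g/\|g\|$ is within $\varepsilon$ of $P$ in total variation. Within the same time bound, $g$ can be evaluated exactly, and $g/\|g\|$ can be sampled in expectation.*

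**Theorem 5.** *Two mixtures of $k$ thin distributions are equal if they have the same marginals on all sets of at most $(2kd)^{12}$ variables.*

This section proves Theorem 4. Theorem 5 is proved in Section 4.

### 3.1 Main Insight

Write $\mathbb E_j$ for expectation under component $j$. Suppose that for each $j\ne i$ we have an observable bit $Y_{ij}$, a *proxy*, with $\mathbb E_iY_{ij}\ne\mathbb E_jY_{ij}$. Define

$$F_i=\prod_{j\ne i}\frac{Y_{ij}-\mathbb E_jY_{ij}}{\mathbb E_iY_{ij}-\mathbb E_jY_{ij}}.\tag{2}$$

Every factor has mean one under component $i$, and the factor indexed by $j$ has mean zero under component $j$. If the proxies and $X_U$ are mutually independent within each component, then

$$\mathbb E_\ell\big[F_i\,\mathbf 1\{X_U=z\}\big]=\mathbf 1\{\ell=i\}\,\Pr\nolimits_\ell(X_U=z).\tag{3}$$

Weighting the data by $F_i$ therefore reveals the marginal of component $i$ on $U$. If each proxy depends on a constant number of coordinates, we can afford to guess $F_i$.

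Proxies need not exist in a general mixture. We will show that they do exist on a cylinder around any given point $x$, unless some other cylinder around $x$ reduces the number of components.

### 3.2 Finding Proxies

**Proposition 6.** *Let $R_1,\dots,R_r$ be thin, with $r\le k$. Let $x\in[q]^n$ and $\gamma>0$. Suppose that for every $Z\subseteq[n]$ with $|Z|\le s$:*

1. *$R_j[x_Z]>0$ for all $j$;*
2. *for all $i\ne j$, the distributions $R_i^{x_Z}$ and $R_j^{x_Z}$ differ by at least $\gamma$ on some cylinder of order at most $d$.*

*Then there are a set $S$ with $|S|\le s$ and indicators $Y_{ija}$ of cylinders of order at most $d$, for $i\ne j$ and $a\in[t]$, such that:*

*(a) The means of $Y_{ija}$ under $R_i^{x_S}$ and $R_j^{x_S}$ differ by at least $\gamma$.*

*(b) For each $U$ with $|U|\le d$, all but at most $kd$ indices $a$ have the following property. Under every $R_\ell^{x_S}$, the bits $(Y_{ija})_{i\ne j}$ and the vector $X_U$ are mutually independent.*

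*Proof.* If $r=1$, take $S=\emptyset$. Otherwise let $R_\ell$ be Markov on a graph $G_\ell$ of treewidth at most $w$, and put

$$m=(kd)^{10},\qquad b=k^2d^2\log_2s.$$

A *probe* for $(i,j)$ is a triple $(B,W,y)$, where $B,W$ are disjoint, $|B|\le b$, $|W|\le d$, and

$$\big|R_i^{x_B}(X_W=y)-R_j^{x_B}(X_W=y)\big|\ge\gamma.$$

Its *reach* is the union, over all $\ell\in[r]$, of the regions of $G_\ell-B$ that meet $W$.

*Step 1: For every probability distribution $\lambda$ on $[n]$, some probe for $(i,j)$ has a reach of $\lambda$-weight at most $kd/m$.*

Apply Lemma 1 to each $G_\ell$ with weights $\lambda$ and $\omega=1/m$. Let $Z_0$ be the union of the deleted sets, so that $|Z_0|\le2kpm=s/3$.

Given $Z_u$, apply Lemma 1 to each of the original graphs $G_\ell$ with $\omega=4kp$, using weight one on $Z_u$ and zero elsewhere. Let $Z_{u+1}$ be the union of the deleted sets. Then

$$|Z_{u+1}|\le k\cdot\frac{2p|Z_u|}{4kp}=\frac{|Z_u|}{2}.$$

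Hence at most $\log_2s$ of these sets are nonempty, and their union $Z$ has size at most $s$.

Consider a region $D$ of $G_\ell-Z$. Since $Z\supseteq Z_0$, we have $\lambda(D)\le1/m$. For each $u$, the set $D$ lies in a region $D'$ left by the separator chosen for $Z_u$ in $G_\ell$. A neighbor of $D$ in $Z_u$ either lies in $D'$ or is a neighbor of $D'$. There are at most $4kp+2p\le kd$ such vertices. Summing over $u$, the region $D$ has at most $kd\log_2s$ neighbors.

Hypothesis 2 gives an event $\{X_W=y\}$ on which $R_i^{x_Z}$ and $R_j^{x_Z}$ differ by at least $\gamma$. The coordinates in $Z$ are constant under both, so we may take $W\cap Z=\emptyset$. In total, at most $kd$ regions of the graphs $G_\ell-Z$ meet $W$. Let $B\subseteq Z$ consist of all their neighbors, each taken in its own graph. Then $|B|\le b$.

These same sets are the regions of $G_\ell-B$ that meet $W$. Thus $B$ separates $W$ from $Z\setminus B$ in every graph, and

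$$R_\ell^{x_B}(X_W=y)=R_\ell^{x_Z}(X_W=y).$$

So $(B,W,y)$ is a probe, and its reach has weight at most $kd/m$.

*Step 2: We can choose probes that do not interfere.*

There are finitely many probes. By Step 1 and the minimax theorem, each pair $(i,j)$ has a distribution over probes under which every fixed vertex lies in the reach with probability at most $kd/m$.

Draw $t$ probes for each ordered pair, all independently. Say that one probe *interferes* with another if the set $B\cup W$ of the first meets the reach of the second. By a union bound and $t\le3kd$, the probability of any interference is at most

$$(k^2t)^2(b+d)\frac{kd}{m}\le\frac{198\log_2(kd)}{kd^5}<1.\tag{4}$$

The last inequality uses $d\ge6$. Fix a draw without interference, and let $S$ be the union of its sets $B$. By (4), $|S|\le k^2tb\le m\le s$. Let $Y_{ija}=\mathbf 1\{X_W=y\}$, where $(B,W,y)$ is the $a$th probe for $(i,j)$.

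*Step 3: These bits satisfy (a) and (b).*

The set $S$ avoids the reach of every chosen probe. For each probe, the regions of $G_\ell-B$ that meet $W$ are therefore also regions of $G_\ell-S$. Conditioning on $x_S$ in place of $x_B$ leaves the law of $X_W$ unchanged, which proves (a).

Since there is no interference, each region of $G_\ell-S$ meets the set $W$ of at most one probe. A set $U$ with $|U|\le d$ meets at most $d$ regions in each graph. So at most $kd$ probes share a region with $U$ in some graph. Exclude the indices $a$ of those probes.

For every remaining $a$ and every $\ell$, the set $U\setminus S$ and the sets $W$ with index $a$ occupy disjoint collections of regions of $G_\ell-S$. The Markov property gives (b). ∎

### 3.3 Local Recovery

A *candidate* is a pair $(E,h)$, where $E$ is a cylinder of order at most $ks$ and $h$ is a nonnegative measure of mass at most $2$. It is *good* if $\|h-P|_E\|\le\tau_0$. We generate a list of candidates by enumeration, starting with $(E,0)$ for every $E$.

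**Guesses.** Choose $r\in[k]$ and a cylinder $E$ of order at most $ks$. Write $\tau=\tau_{r-1}$.

A *factor* is a function that takes one value on a cylinder of order at most $d$ and one value on its complement. Both values must be integer multiples of $\tau_r$ of magnitude at most $\tau^{-10}$. Choose a factor $f_{ija}$ for all distinct $i,j\in[r]$ and all $a\in[t]$. Put $f_{ia}=\prod_{j\ne i}f_{ija}$.

**Estimates.** Let $\widehat{\mathbb E}$ denote the sample average. For $|U|\le d$ and $z\in[q]^U$, compute

$$v_{i,U}(z)=\max\Big\{0,\ \operatorname*{median}_{a\in[t]}\ \widehat{\mathbb E}\big[f_{ia}\,\mathbf 1_E\,\mathbf 1\{X_U=z\}\big]\Big\}.\tag{5}$$

For each $i$, normalize the tables $v_{i,U}$ and pass them to Rebuild with $\xi=\tau^{12}$. Call the result $\widehat R_i$. Add to the list the candidate

$$\Big(E,\ \sum_{i=1}^r v_{i,\emptyset}\,\widehat R_i\Big).\tag{6}$$

We skip the guess if a table is zero or the mass in (6) exceeds $2$.

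Call the sample *accurate* if, for every guess, each average in (5) is within $\tau_r\tau^{-10k}$ of its expectation under $P$.

**Proposition 7.** *If the sample is accurate, every $x\in[q]^n$ lies in the cylinder of some good candidate on the list.*

*Proof.* Fix $x$. Let $r\in\{0,\dots,k\}$ be the least integer for which there are a set $S_0$ and a sum $\nu=\mu_1+\dots+\mu_r$ of $r$ pieces with

$$|S_0|\le(k-r)s,\qquad \big\|P|_{[x_{S_0}]}-\nu\big\|\le\tau_r.\tag{7}$$

Such an integer exists, since $r=k$ and $S_0=\emptyset$ satisfy (7). If $r=0$, the candidate $([x_{S_0}],0)$ is good.

Suppose that $r\ge1$, and write $\tau=\tau_{r-1}$. Restricting the pieces to $[x_{S_0}]$ preserves (7), so we assume that they are supported there. Note that $\|\nu\|\le2$.

*The remaining components stay distinct.* Let $|Z|\le s$. The measure $\nu|_{[x_Z]}$ is more than $\tau/2$ away from every sum of $r-1$ pieces. Otherwise $S_0\cup Z$ would satisfy (7) for $r-1$, because $\tau_r+\tau/2\le\tau$.

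Deleting the $j$th piece changes $\nu|_{[x_Z]}$ by $\mu_j[x_Z]$ in norm. Hence

$$\mu_j[x_Z]>\tau/2.\tag{8}$$

Let $R_j=\mu_j/\|\mu_j\|$. For $i\ne j$, replacing $R_j^{x_Z}$ by $R_i^{x_Z}$ merges two pieces at a cost of at most $2\|R_i^{x_Z}-R_j^{x_Z}\|$. Hence

$$\|R_i^{x_Z}-R_j^{x_Z}\|>\tau/4.$$

By Corollary 3, these two distributions differ on some cylinder of order at most $d$ by at least $\tau^4/(256L^5)\ge\tau^{10}$.

*A correct guess exists.* Apply Proposition 6 with $\gamma=\tau^{10}$ to obtain $S$ and the bits $Y_{ija}$. Let $E=[x_{S_0\cup S}]$. This cylinder contains $x$, has order at most $ks$, and satisfies $\|P|_E-\nu|_E\|\le\tau_r$.

Define $F_{ia}$ by (2), using the bits $Y_{ija}$ and expectations under the distributions $R_j^{x_S}$. Each term of the product has magnitude at most $\tau^{-10}$. Rounding its two values toward zero, to multiples of $\tau_r$, gives a factor $f_{ija}$. For the resulting guess,

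$$|f_{ia}|\le\tau^{-10k},\qquad |F_{ia}|\le\tau^{-10k},\qquad |f_{ia}-F_{ia}|\le k\tau_r\tau^{-10k}.$$

*This guess gives a good candidate.* Fix $U$ with $|U|\le d$. By Proposition 6(b) and (3), all but at most $kd$ indices $a$ satisfy

$$\sum_{y\in E,\ y_U=z}F_{ia}(y)\,\nu(y)=\mu_i\big(E\cap\{X_U=z\}\big)\qquad\text{for all }i,z.$$

We now replace $\nu$ by $P$, then $F_{ia}$ by $f_{ia}$, and then the expectation by the sample average. The total change is at most

$$\zeta=(1+k+1)\,\tau_r\tau^{-10k}\le3k\tau^{14}.$$

Since $t=2kd+1$, the median has error at most $\zeta$ as well. Clipping at zero cannot increase the error.

By (8), $\mu_i(E)>\tau/2$. The table $v_{i,U}$ is therefore nonzero, and its normalization differs from the marginal of $R_i^{x_S}$ on $U$ by at most

$$\frac{2q^d\zeta}{\mu_i(E)}\le12kq^d\tau^{13}\le\tau^{12}.$$

Lemma 2 gives $\|\widehat R_i-R_i^{x_S}\|\le L\tau^3\le\tau^2$. The measure $h$ in (6) then satisfies

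$$\|h-P|_E\|\le k\zeta+2\tau^2+\tau_r\le4\tau^2\le\tau_0.$$

In particular its mass is at most $2$, so the guess is not skipped. ∎

### 3.4 Global Recovery

We do not know which cylinders have a good candidate. We therefore compare candidates across cylinders, wherever they overlap.

For each candidate $(E,h)$ and each other candidate $(E',h')$, consider the two sets

$$D_+=E\cap E'\cap\{h>h'\},\qquad D_-=E\cap E'\cap\{h<h'\}.$$

Using fresh samples, estimate $h(D_\pm)-P(D_\pm)$ to within $\tau_0$. Discard $(E,h)$ if any of its estimates exceeds $2\tau_0$ in magnitude.

Keep one survivor for each cylinder that has any, and number these $(E_1,h_1),\dots,(E_M,h_M)$. Then $M\le K$. Define

$$g(x)=h_l(x),\quad\text{where $l$ is the first index with }x\in E_l.\tag{9}$$

**Proposition 8.** *Suppose that the cylinders of the good candidates cover $[q]^n$ and that all estimates have error at most $\tau_0$. Then $g$ is defined everywhere and $\|g-P\|\le\varepsilon$.*

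*Proof.* Every good candidate survives, so the cylinders $E_l$ cover the space. Every survivor has $|h(D_\pm)-P(D_\pm)|\le3\tau_0$ in each of its comparisons. Any two survivors therefore satisfy

$$\|(h-h')|_{E\cap E'}\|=(h-h')(D_+)+(h'-h)(D_-)\le12\tau_0.$$

If $(E',h')$ is good, it follows that $\|(h-P)|_{E\cap E'}\|\le13\tau_0$.

The space is covered by at most $K$ cylinders with good candidates. Hence every survivor satisfies $\|(h-P)|_E\|\le13K\tau_0$. Summing over $l\le M$ gives $\|g-P\|\le13K^2\tau_0=\varepsilon$. ∎

Propositions 7 and 8 give the error bound in Theorem 4. Normalizing $g$ changes it by at most $\varepsilon$ in norm, which gives the bound in total variation. Appendix A summarizes the algorithm, and Appendix B completes the proof by bounding its cost.

## 4 IDENTIFIABILITY

The components of a mixture of trees need not be identifiable. The distribution itself always is, and small marginals suffice.

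**Components.** Every distribution on the strings $0^i1^{n-i}$ is a Markov chain. Indeed, $X_v=0$ determines all coordinates to the left of $v$, and $X_v=1$ determines all coordinates to its right.

The uniform distribution on these strings is thus a mixture of two chains for every partition of the strings into two classes. The two components have disjoint supports, yet no amount of data determines them. This example also shows the benefit of letting $S$ depend on $x$. The coordinates next to the switch in $x$ determine the whole string, so conditioning on them leaves one piece.

**Distributions.** We prove Theorem 5 by applying Proposition 6 to a signed mixture.

*Proof of Theorem 5.* Let $\sigma$ be the difference of the two mixtures, and use Proposition 6 with $2k$ in place of $k$, so that $s=(2kd)^{11}$. Fix $x$. Choose the least $r$ for which there is a set $S_0$ with $|S_0|\le(2k-r)s$ and

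$$\sigma|_{[x_{S_0}]}=\sum_{j=1}^r c_jR_j,$$

where the $c_j$ are real and the $R_j$ are thin.

Suppose that $r\ge1$. By minimality, every $c_j$ is nonzero. For every $|Z|\le s$, minimality also forces $R_j[x_Z]>0$ and makes the distributions $R_j^{x_Z}$ distinct. By Corollary 3, the hypotheses of Proposition 6 hold for some $\gamma>0$.

Take the resulting $S$, an index $a$ that satisfies (b) for $U=\emptyset$, and the function $F_{1a}$ from (2). Then (3) gives

$$\sum_y F_{1a}(y)\,\mathbf 1\{y\in[x_{S_0\cup S}]\}\,\sigma(y)=c_1R_1[x_S]\ne0.$$

The function summed against $\sigma$ depends on at most $2ks+2kd\le(2kd)^{12}$ coordinates. The sum must therefore be zero, a contradiction. So $r=0$, and $\sigma(x)=0$. ∎

## 5 DISCUSSION

**Class-Specific Structure.** Theorem 4 covers every mixture of Bayesian networks whose moral graphs have bounded treewidth. The latent class may change the edges, their directions and the topological order. The proof never requires the union of the graphs to have small separators.

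**The Exponent.** Our algorithm establishes polynomial-time learnability and is not meant to be practical. Its exponent is $k^{O(k)}$ for fixed $w$, because of the scales in (1). The lower bound of Chen and Moitra (2019) shows that the exponent must grow with $k$ for statistical query algorithms. We do not know whether it can be made polynomial in $k$.

**Proper Learning.** The output is assembled from polynomially many local mixtures. We leave open whether a single mixture of $k$ trees can always be found in polynomial time.

## A Algorithm Pseudocode

**Input:** $k,w,\varepsilon,\delta$ and samples from $P$.

**Result:** The function $g$ of Theorem 4.

1. Initialize the list with $(E,0)$ for every cylinder $E$ of order at most $ks$.
2. For every guess $(r,E,(f_{ija}))$:
   - Compute the tables (5).
   - Normalize them and run Rebuild for each $i\in[r]$.
   - Add the candidate (6), unless the guess is skipped.
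3. Using fresh samples, run the comparisons of Section 3.4 on all pairs from the full list.
4. Keep one survivor per cylinder and return (9).

## B Analysis

### B.1 Sample Complexity

Each value of a factor has at most $\tau_k^{-2}$ possibilities, so there are at most $L\tau_k^{-4}\le\tau_k^{-5}$ factors. The numbers of guesses and candidates are both at most

$$J=(k+1)K\,\tau_k^{-5k^2t}.$$

Each guess uses at most $ktL$ averages of functions bounded by $\tau_{r-1}^{-10k}$. By Hoeffding's inequality and a union bound, a sample of size $O(\tau_k^{-2}\log(J/\delta))$ is accurate with probability at least $1-\delta/2$.

Given the list, the comparisons involve at most $2J^2$ fixed sets. Lemma 2 lets us evaluate each candidate, so we can test membership in these sets. Each candidate also has a known mass of at most $2$, and its normalization can be sampled if that mass is nonzero. Thus $O(\tau_0^{-2}\log(J/\delta))$ fresh draws from $P$ and from each candidate give all comparison estimates with probability at least $1-\delta/2$.

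### B.2 Time Complexity

The running time is polynomial in $J$ and $\log(1/\delta)$. By (1),

$$1/\tau_k=\big(13(2nq)^{2ks}/\varepsilon\big)^{(24k)^k}.$$

We may therefore take

$$C=O\big(k^2t\cdot ks\cdot(24k)^k\big)=O\big(k^{15}(w+1)^{12}(24k)^k\big).$$

To evaluate $g(x)$, find the first cylinder containing $x$ and evaluate its candidate.

To sample, choose $l$ with probability proportional to $\|h_l\|$ and draw $x$ from $h_l/\|h_l\|$. Accept if $E_l$ is the first cylinder containing $x$, and otherwise repeat. An accepted point has law $g/\|g\|$. Each trial succeeds with probability at least $(1-\varepsilon)/(2K)$. This completes the proof of Theorem 4. ∎

## C Proofs for a Single Component

### C.1 Proof of Lemma 1

This is a standard argument; for closure under lowest common ancestors, see Fomin et al. (2012).

Root a tree decomposition with bags of size at most $p$. Charge the weight of each vertex to the highest bag containing it. Working upward from the leaves, mark a node whenever the remaining charge in its subtree exceeds $\omega$, and then remove that charge. The number $c$ of marks is zero or satisfies $c<\Lambda/\omega$. Every connected set of unmarked nodes has total charge at most $\omega$.

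Next, mark the lowest common ancestor of every two marked nodes. If $c\ge1$, there are now at most $2c-1$ marks, and they are closed under lowest common ancestors. Each maximal connected set of unmarked nodes is adjacent to at most one marked node above it. It is also adjacent to at most one below it, since two would have an unmarked lowest common ancestor.

Delete the vertices in the marked bags. A remaining region occurs only in the bags of one maximal unmarked set, so its weight is at most $\omega$. Its neighbors lie in the at most two adjacent marked bags. Finally, if $\omega\ge\Lambda/2$, then $c\le1$. ∎

### C.2 Proof of Lemma 2

We describe the procedure while analyzing it. If a required choice is unavailable, it returns the uniform distribution. For the analysis, let $R$ be Markov on a graph $G$ of treewidth at most $w$, with $\|T_U-R_U\|\le\xi$ for all $|U|\le d$. We may assume that $\xi\le1$.

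For any two distributions $Q,Q'$ on $(X_A,X_B)$, the triangle inequality gives

$$\|Q_B\,Q_{A|B}-Q_B\,Q'_{A|B}\|\le2\|Q-Q'\|.\tag{10}$$

**Finding Independent Parts.** Fix $S$ with $|S|\le2p$. For a set $U=U_1\sqcup U_2$ disjoint from $S$, define the *dependence* of the split under $Q$ as

$$\|Q_{S\cup U}-Q_{S\cup U_1}\,Q_{U_2|S}\|.$$

Let $|U|\le p$. By (10), the dependence under $T_{S\cup U}$ is within $4\xi$ of the dependence under $R$.

Call $U$ *tied* if every split into two nonempty sets has dependence greater than $4\xi$ under $T_{S\cup U}$. Singletons are tied. Join two vertices if they lie in a common tied set, and call the resulting connected classes $V_1,V_2,\dots$ the *parts for $S$*.

A set that meets two regions of $G-S$ has a split with dependence zero under $R$, so it is not tied. Hence every part lies within one region of $G-S$.

We claim that $\widetilde R=R_S\prod_lR_{V_l|S}$ satisfies

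$$\|R-\widetilde R\|\le\eta:=4\sqrt{np}\,(q^p\xi)^{1/4}.\tag{11}$$

Take a nonempty $U\subseteq[n]\setminus S$ with $|U|\le p$. Split it repeatedly until only tied sets $U_1,\dots,U_c$ remain, each time using a split of dependence at most $8\xi$ under $R$. The errors add, so

$$\Big\|R_{S\cup U}-R_S\prod_iR_{U_i|S}\Big\|\le8p\xi.$$

Each $U_i$ lies in one part. Marginalizing gives the same bound for $U\cap V_l$ and the sets $U_i$ inside it. At most $p$ parts meet $U$, so

$$\|R_{S\cup U}-\widetilde R_{S\cup U}\|\le8p(p+1)\xi\le16p^2\xi.$$

Thus $R$ and $\widetilde R$ are within $16p^2\xi$ on every set of at most $p$ variables.

For $\alpha,\beta\in[0,1]$ we have $|\alpha\ln\alpha-\beta\ln\beta|\le\sqrt{|\alpha-\beta|}$. By Cauchy–Schwarz, the entropies of two such marginals differ by at most $4p\sqrt{q^p\xi}$.

Order the vertices by the depth of their highest bag in a rooted tree decomposition of $G$. Let $\mathrm{pa}(v)$ consist of the earlier vertices in the highest bag of $v$. This set has size at most $p-1$ and separates $v$ from all other earlier vertices. Hence $H(R)=\sum_vH_R(X_v\mid X_{\mathrm{pa}(v)})$. The chain rule gives

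$$H(\widetilde R)\le\sum_vH_{\widetilde R}(X_v\mid X_{\mathrm{pa}(v)})\le H(R)+8np\sqrt{q^p\xi}.$$

By the definition of $\widetilde R$, we have $\mathrm{KL}(R\,\|\,\widetilde R)=H(\widetilde R)-H(R)$. Pinsker's inequality proves (11).

**The Recursion.** For disjoint $A,B$ with $A\ne\emptyset$ and $|B|\le4p$, we build a conditional distribution $M_{A|B}$ approximating $R_{A|B}$.

Search for a set $S$ with $|S|\le2p$ such that each of its parts contains at most half of $A$ and at most half of $B$. Such a set exists. Lemma 1 gives a separator of size at most $p$ for each of $A$ and $B$. We can take their union, because the parts refine the regions.

For each part meeting $A$, put

$$A_l=A\cap V_l,\qquad B_l=(B\cap V_l)\cup S.$$

Then $|A_l|\le|A|/2$ and $|B_l|\le4p$, so we can build $M_{A_l|B_l}$ recursively. Given values on $B$, the distribution $M_{A|B}$ proceeds as follows:

1. Draw values on $S\setminus B$ from the table $T_{S\cup B}$, conditioned on the values on $B$.
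2. Draw values on each $A_l$ independently from $M_{A_l|B_l}$.
3. Return the values on $A$ and discard the other new values.

Values drawn outside $A$ are local to this call, even if the same variables appear elsewhere in the recursion. Rebuild returns $M_{[n]|\emptyset}$.

**Error and Cost.** Write $e(A,B)=\|R_{A\cup B}-R_B\,M_{A|B}\|$. The definition of $\widetilde R$ gives

$$\widetilde R_{A\cup B\cup S}=\widetilde R_{B\cup S}\prod_lR_{A_l|B_l}.$$

By (11), $R_{A\cup B\cup S}$ is therefore within $2\eta$ of $R_{B\cup S}\prod_lR_{A_l|B_l}$. Replacing $R_{A_l|B_l}$ by $M_{A_l|B_l}$ costs $e(A_l,B_l)$. Using the table in step 1 then costs at most $2\xi$, by (10). Marginalization cannot increase the error, so

$$e(A,B)\le2\eta+2\xi+\sum_le(A_l,B_l).$$

The sets $A$ at each depth are disjoint and nonempty, and there are at most $1+\log_2n$ depths. Hence there are at most $n^2$ calls, and

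$$e([n],\emptyset)\le10\,n^2\sqrt{np}\,(q^p\xi)^{1/4}\le L\xi^{1/4}.$$

All searches range over sets of size $O(p)$ and take time polynomial in $L$. The three steps above give a sampler. To evaluate the probability of a point $x$, work upward through the recursion. At each call, tabulate $M_{A|B}(x_A\mid z)$ for every $z\in[q]^B$ by summing over the values on $S\setminus(A\cup B)$. Each call involves at most $q^{6p}$ assignments, so evaluation also takes polynomial time. ∎
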